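# Second-Order Optimal Stochastic Bin-Packing in Large Service Systems with Time-Varying Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs arrive to an infinite pool of servers at a rate proportional to $r$, and their resource requirements change during service. A dispatcher must minimize the expected number of active servers under a budget on resource contention. Hong, Xie and Wang gave a policy, planned independently of $r$, that has an $O(\sqrt r)$ optimality gap and may exceed the budget by a fraction $O(r^{-1/2})$. They asked whether the gap can be reduced and whether the budget can be met exactly.

We answer both questions affirmatively, assuming only that the budget is strictly feasible for the fluid linear program. We prove that the optimal value is $\bar n r+\kappa\sqrt r+o(\sqrt r)$ for constants $\bar n$ and $\kappa$. From a *pilot* problem of any sufficiently large size $m$ we build, for every $r\ge m$, a policy that meets the budget exactly and has gap at most $\varepsilon_m\sqrt r$, where $\varepsilon_m\to0$. If job sizes are constant, or the transition rates are algebraic or lie outside a null set, then $\varepsilon_m=O(m^{-\gamma})$ for an instance-dependent $\gamma>0$. The proof converts policies between systems of any two large sizes while preserving their second-order cost.

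## 1 Introduction

### 1.1 Background and Motivation

Placing virtual machines on physical hosts is a bin-packing problem in which items both arrive and depart. Stolyar [2] formulated it as an infinite-server system with packing constraints. When the arrival rates grow linearly in $r$, the optimal number of active servers is of order $r$. For constant item sizes, simple policies come within $o(r)$ of this optimum [2, 3, 4].

Hong, Xie and Wang [1] allowed item sizes to follow a Markov chain and added a budget on the resulting contention. Their policy, Join-Requesting-Server (JRS), has an $O(\sqrt r)$ gap and satisfies the budget up to a factor $1+O(r^{-1/2})$. This is the best guarantee we know for the model. They leave open whether the gap can be smaller and whether the budget can hold exactly.

The first question cannot be settled with their benchmark, a single-server linear program (LP). That benchmark can itself be $\Theta(\sqrt r)$ below the optimum (Proposition 1), so one must compare with the true optimum. Solving the full control problem is not a satisfactory answer either, because its effective state space grows like a high power of $r$. The aim is to beat $\sqrt r$ with a planning problem whose size is not tied to $r$.

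Results of this precision exist for other systems:

- Diffusion control gives $o(\sqrt r)$ gaps for a multiclass many-server queue [5], and logarithmic gaps in [6].
- Budhiraja and Ghosh [7] prove convergence of discounted value functions for unitary networks whose planning LP has a unique solution.
- Yan, Wang and Ying [8] beat the square-root barrier for finite-horizon restless bandits with a unique fluid optimum.
- Hong et al. [9] beat it for average-reward weakly coupled MDPs under non-degeneracy and local stability.

None of these results covers the packing model, whose LP is often degenerate and can have many optimal solutions.

### 1.2 Main Result

Assume that the budget is strictly feasible for the LP. This holds, for example, if a job alone on a server causes no contention and the budget is positive. Theorem 1 gives the expansion
$$N^*(r)=\bar n r+\kappa\sqrt r+o(\sqrt r)$$
of the optimal value. It also gives a policy, Replay-the-Pilot (RTP), that meets the budget exactly and has gap $o(\sqrt r)$. RTP is planned on a pilot system of size $m$, and $m$ may grow arbitrarily slowly with $r$.

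The improvement is polynomial for constant item sizes, for all algebraic transition rates, and for almost all real ones. In these cases, for any $a\in(0,1]$, a pilot of size $r^a$ gives gap $O(r^{1/2-a\gamma})$. No uniqueness, non-degeneracy or irreducibility is assumed.

The exponent $\gamma$ depends on the instance, and our constants are very large. RTP establishes what is achievable and is not meant for deployment.

### 1.3 Approach Overview

We would like to keep the pilot's fluid-scale behavior and multiply its fluctuations by $\sqrt{r/m}$. The obstacle is that a good policy may drift among different LP optima, which generate different amounts of noise. Some directions of drift are costly and hence slow. They have time scales $m^{1/2},m^{1/4},m^{1/6},\dots$ in the pilot, and the corresponding powers of $r$ in the real system.

RTP therefore stretches time on each slow scale separately and leaves the fast dynamics at their original speed. It does so by replaying short episodes of the pilot, driven by the noise of the real system. The construction works for $r<m$ as well as for $r>m$, so one conversion theorem supplies both the policy and the lower bound.

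*Relation to earlier methods.* Policy conversion, virtual jobs and backup servers come from [1]. Tracking a planned trajectory is standard in discrete-review control [10]. Our treatment of slow variables is in the spirit of averaging for singularly perturbed control [11], and the replay resembles overlap-add time stretching of audio [12]. The counter used to balance the budget is a virtual queue [13].

### 1.4 Paper Organization

Section 2 states the model. Section 3 states the results and derives Theorem 1 from the conversion theorem. Section 4 defines RTP, and Section 5 proves the conversion theorem. Auxiliary proofs are in the appendices.

## 2 Problem Formulation

**Job Model.** Jobs move independently through a finite set $\mathcal I$ of phases. A job in phase $i$ jumps to $i'$ at rate $\mu_{ii'}$ and departs at rate $\mu_{i\perp}$. Expected service times are finite. Jobs starting in phase $i$ arrive in independent Poisson streams of rates $\lambda_i r$, where $\lambda\neq0$. We call $r$ the *size* of the system.

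**Server Model.** There are infinitely many identical servers. A job is placed on arrival and is never moved. A server's *configuration* $k$ counts its jobs in each phase and must lie in a finite set $\mathcal K$. This set contains the unit vectors $\mathbf e_i$ and is closed under removing a job and under phase changes of positive rate. This covers both [1] and the constant-size model of [2].

**System Dynamics.** Let $X_k$ count the servers in configuration $k\ne0$. Let $U_{k,i}(t)$ count the placements of phase-$i$ jobs on servers in configuration $k$, for $k,k+\mathbf e_i\in\mathcal K$. Then
$$dX=AX\,dt+B\,dU+d\mathcal M^x,\qquad D\,dU=r\lambda\,dt+d\mathcal M^a. \tag{1}$$
Here $A$ describes phase changes and departures, $B$ describes placements, and $D$ sums placements by phase. The matrix $A$ is Hurwitz and has nonnegative off-diagonal entries.

An *event* is an arrival, a phase change or a departure. Its *type* is the arriving phase or the move $k\to k'$. The *noise* $\mathcal M=(\mathcal M^x,\mathcal M^a)$ is a fixed linear combination of the compensated event counts.

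**Performance Goal.** As in [1], policies may be randomized and history-dependent, and must have a well-defined steady state. Given cost rates $h(k)$ and a budget $\epsilon$, put $g_k=h(k)-\epsilon$ and
$$N(\sigma)=\sum_{k\neq0}\mathbb E X_k,\qquad G(\sigma)=\sum_{k\ne0}g_k\,\mathbb EX_k .$$
The budget constraint of [1] is $G(\sigma)\le0$. Let $N^*(r)$ be the infimum of $N(\sigma)$ under this constraint.

**Fluid Relaxation.** Write $w=(x,u)$, extend $g$ and the all-ones vector $\mathbf 1$ by zero on the $u$-coordinates, and set
$$P(s)=\begin{pmatrix}s-A&-B\\0&D\end{pmatrix},\qquad b=\begin{pmatrix}0\\ \lambda\end{pmatrix},$$
$$\bar n=\min\{\mathbf 1\cdot w:\ P(0)w=b,\ g\cdot w\le0,\ w\ge0\}. \tag{2}$$
Taking steady-state means in (1) gives $N^*(r)\ge\bar nr$. This is the single-server bound of [1].

**Assumption 1 (Strict Feasibility).** Some $w^s\ge0$ satisfies $P(0)w^s=b$ and $g\cdot w^s<0$.

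This holds if $h(\mathbf e_i)<\epsilon$ for all $i$. It also holds for every budget above the smallest one at which (2) is feasible. It cannot simply be dropped. With one phase, $\mathcal K=\{0,1,2\}$ and $h(2)=\epsilon<h(1)$, the LP is feasible, but no policy meets the budget because the number of jobs is sometimes odd.

Throughout, $|\cdot|$ is the $\ell^1$ norm. The letter $C$ denotes constants that depend only on the instance.

## 3 Main Result and Our Approach

### 3.1 Main Result

Call the rate vector $\mu$ *Diophantine* if, for each degree, there is a $C$ with the following property. Every integer polynomial $f$ of that degree with coefficients bounded by $\mathfrak h\ge2$ has $f(\mu)=0$ or $|f(\mu)|\ge\mathfrak h^{-C}$. All algebraic vectors and almost all real vectors are Diophantine (Appendix B.2).

**Theorem 1 (Second-Order Optimality).** *Under Assumption 1, there are $\kappa\in[0,\infty)$ and numbers $\varepsilon_m\to0$ such that the following hold for all large $m$.*

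*(a) $|N^*(m)-\bar nm-\kappa\sqrt m|\le\varepsilon_m\sqrt m$.*

*(b) One linear program with $O(m^{|\mathcal K|-1})$ variables, independent of $r$, yields a pilot with the following property. For every $r\ge m$, RTP with this pilot is a policy $\sigma$ at size $r$ with*
$$G(\sigma)\le0,\qquad N(\sigma)\le N^*(r)+\varepsilon_m\sqrt r .$$

*(c) If jobs never change phase, or if $\mu$ is Diophantine, then $\varepsilon_m=O(m^{-\gamma})$ for some $\gamma>0$ depending on the instance.*

The next example shows that both a new benchmark and a new policy are needed. It is proved in Appendix B.3.

**Proposition 1.** *Take one phase, unit rates, $\mathcal K=\{0,\dots,10\}$, $h=0$ and $\epsilon>0$. Then $\kappa>0$, and the optimality gap of JRS is at least $0.1\sqrt r$ for large $r$.*

### 3.2 Our Approach

A *pilot* is a policy at size $m$, run in its two-sided stationary version, whose decisions depend on a countable Markov state. Any policy can be turned into a pilot with the same $N$ and $G$: replace each decision by its steady-state conditional law given $X$. This preserves the balance equations of $X$.

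Put $\kappa(r)=(N^*(r)-\bar nr)/\sqrt r$. The following lemma is proved in Appendix B.1.

**Lemma 1 (Pilots).** *Under Assumption 1, there is $\kappa_0$ such that $0\le\kappa(m)\le\kappa_0-1$ for large $m$. An LP with $O(m^{|\mathcal K|-1})$ variables gives a pilot with $G\le1$ and $N\le N^*(m)+1$.*

**Theorem 2 (Conversion Theorem).** *Under Assumption 1, for each small $\theta>0$ there is $m_0(\theta)$ with the following property. Let $m,r\ge m_0(\theta)$, and take a pilot at size $m$ with $G\le1$ and $N=\bar nm+\hat\kappa\sqrt m$, where $\hat\kappa\le\kappa_0$. Then RTP at size $r$ satisfies*
$$G\le0,\qquad N\le\bar nr+(\hat\kappa+C\theta^{1/5})\sqrt r .$$
*In the cases of Theorem 1(c), $m_0(\theta)\le\theta^{-C}$.*

**Proof of Theorem 1 based on Lemma 1 and Theorem 2.** Choose $\theta_m\to0$ with $m_0(\theta_m)\le m$. In the cases of (c), take $\theta_m=m^{-1/C}$.

Let $r\ge m$. Convert nearly optimal feasible policies from size $m$ to size $r$, and from size $r$ to size $m$. This gives
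$$|\kappa(r)-\kappa(m)|\le C\theta_m^{1/5}.$$
Hence $\kappa(r)$ converges, and (a) follows.

The pilot of Lemma 1 has $\hat\kappa\le\kappa(m)+m^{-1/2}$. Converting it proves (b) and (c) with $\varepsilon_m=2C\theta_m^{1/5}+m^{-1/2}$. ∎

## 4 Proposed Meta-Policy: Replay-the-Pilot (RTP)

Write $\delta=m^{-1/2}$, $\delta'=r^{-1/2}$ and $\partial=d/dt$. RTP runs in cycles. In each cycle it builds a target trajectory from the pilot and follows it.

### 4.1 How the Dispatcher Follows a Target

A *target* on a cycle $[0,\mathcal T]$, $\mathcal T\ge1$, is a bounded, smooth, adapted process $\tilde w=(\tilde x,\tilde u)\ge0$. The dispatcher maintains a set of *managed* servers, which is initially empty. These servers hold real jobs and simulated *virtual* jobs. A server's *observed* configuration counts both kinds. A *fresh* server is the lowest-indexed one holding neither kind.

1. Whenever $r\int_0^t\tilde u_{k,i}$ reaches a new integer, add a virtual phase-$i$ job to a managed server with observed configuration $k$. If $k=0$, take a fresh server. If $k\ne0$ and no such server exists, first *create* one by loading a fresh server with virtual jobs.
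2. An arriving job replaces a virtual job in the same phase. If there is none, it goes alone to a fresh, unmanaged *backup* server.
3. At time $\mathcal T$, delete all virtual jobs and declare all servers unmanaged.

Let $X'$ count the managed servers by observed configuration. Let $\mathcal M'$ be the noise formed from their events and the real arrivals. Replacements do not affect $X'$.

### 4.2 Coordinates for the Pilot

By strict complementarity [14], the LP (2) has an optimal solution $w^\circ$ and multipliers $\beta\ge0$, $\ell\ge0$ such that, for all $w$,
$$\mathbf 1\cdot w+\beta g\cdot w=\bar n+\ell\cdot w+O(|P(0)w-b|). \tag{3}$$
Exactly one of $w^\circ_j$ and $\ell_j$ is positive for each $j$. Exactly one of $\beta$ and $-g\cdot w^\circ$ is positive. Let $F=\{j:w_j^\circ>0\}$. We call these coordinates *free* and the others *costly*.

Fix a smooth probability density $\varphi$ supported in $[1,2]$, and let $\varphi_s=\varphi(\cdot/s)/s$. Smooth the pilot by setting
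$$w=m^{-1}(\varphi_\theta*X,\ \varphi_\theta*dU),\qquad \xi=\delta\,\varphi_\theta*d\mathcal M .$$
Then $w\ge0$ and $P(\partial)w=b+\delta\xi$. Both $w(t)$ and $\xi(t)$ depend only on the pilot during $[t-2\theta,t-\theta]$.

Let $P_F$ consist of the free columns of $P$. Diagonalizing each block of the Kronecker canonical form [15, Ch. XII] gives
$$P_F(s)=\mathcal U(s)\Delta(s)\mathcal V(s).$$
Here $\mathcal U$ and $\mathcal V$ are complex polynomial matrices with polynomial inverses. The matrix $\Delta$ is rectangular diagonal, and its nonzero entries are $(s-\alpha_j)^{n_j}$ with $n_j\ge0$. Put
$$c=w_{F^c}/\delta,\qquad y=\mathcal V(\partial)(w-w^\circ)_F,\qquad v=\mathcal U^{-1}(\partial)\big(\xi-P_{F^c}(\partial)c\big).$$
Then $\Delta(\partial)y=\delta v$. We call the coordinate $y_j$

- *steerable* if column $j$ of $\Delta$ is zero;
- *neutral of level $n_j$* if $n_j\ge1$ and $\operatorname{Re}\alpha_j=0$;
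- *pinned* otherwise.

Let $p_j=y_j/\delta$ for pinned $j$, and let $z=(c,p,v,\xi)$. This vector satisfies
$$\mathcal U(\partial)v+P_{F^c}(\partial)c=\xi,\qquad(\partial-\alpha_j)^{n_j}p_j=v_j\ \ (j\text{ pinned}),\qquad v_j=0\ \ (\text{zero rows of }\Delta). \tag{4}$$
For neutral $j$, put $a_j(t)=e^{-\alpha_jt}y_j(t)$. Then
$$a_j^{(n_j)}=\delta e^{-\alpha_jt}v_j . \tag{5}$$

Let $L$ be the largest level, or $1$ if there is no neutral coordinate. For $n\le L$, define the time scales $T_n=m^{1/(2n)}$ and $T_n'=r^{1/(2n)}$.

Let $q_0$ bound the degrees of all the polynomial matrices above. Put $q=2q_0+1$ and $|f|_q=\sum_{i\le q}|f^{(i)}|$. Let $M=\theta^{-c_0}$ for a large constant $c_0\ge3$. We measure the local size of the pilot by the stationary process
$$\Gamma(t)=\sup_{[t,t+1]}\Big(1+|z|_q+\sum_{j\text{ neutral}}T_{n_j}|\dot a_j|_q+\delta^{-1}\big(|w|_q+|y|_q-M\big)^+\Big). \tag{6}$$

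Set $\Lambda=M^5$, $\eta=M^{-16}$ and $R=\eta^{-L-1}$. A *near-period* is a real $\omega$ with $|e^{\alpha_j\omega}-1|\le\eta$ for all neutral $j$. The next lemma is proved in Appendix B.2.

**Lemma 2 (Near-Periods).** *There is $W<\infty$ such that every interval of length $W$ contains a near-period. In the cases of Theorem 1(c), $W\le\eta^{-C}$.*

Let $[s]$ be the first near-period in $[s,s+W]$. Finally, put
$$H=(R+W)/\eta,\qquad T_{L+1}=T'_{L+1}=H,\qquad m_0(\theta)=H^{c_1},$$
where $c_1$ is a large constant.

### 4.3 Description of RTP

At the start of each cycle, sample a new stationary pilot path.

**Step 1 (Laps and Anchors).** A *lap* of level $n\le L+1$ is a real-time interval $I=[t_I,t_I+RT_n']$. The cycle is the unique lap of level 1, called the *root*, so $\mathcal T=R\sqrt r$. Laps of level $L+1$ are called *slots*.

Fix a smooth $\chi:\mathbb R\to[0,1]$ with derivatives $O(1)$ that vanishes outside $[1,R-1]$ and equals 1 on $[2,R-2]$. Put $\chi_I(t)=\chi((t-t_I)/T_n')$. The *plateau* of $I$ is $t_I+[2,R-2]T_n'$. For $n\le L$, the *children* of $I$ are as many consecutive laps of level $n+1$ as fit in its plateau.

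Each lap has an *anchor* $\tau_I$ in pilot time and a *window* $[\tau_I,\tau_I+2RT_n]$. The root has anchor 0. For $t\in I$ and $n\le L$, let $\rho_{I,t}$ be the law with density
$$\varphi_{\eta T_n}\big(\cdot-\tau_I-(t-t_I)T_n/T_n'\big).$$
Each child $J$ draws its anchor from $\rho_J=\rho_{I,t_J}$, independently of the other children and of the pilot path. A child's window lies inside its parent's window.

**Step 2 (Tests).** A lap $I$ is *accepted* if it passes two tests, and is *rejected* otherwise.

- (i) The average of $\Gamma$ over its window is at most $\Lambda$.
- (ii) For each proper ancestor $I'$ and each neutral $j$ of the same level as $I'$, we have $|a_j-\int a_j\,d\rho_{I',t_I}|\le\sqrt\eta$ throughout the window of $I$.

A lap is *active* if it and all its ancestors are accepted.

Define measures on pilot time as follows. Let $\pi_0=0$. For $n\le L$, let
$$\pi_n(t)=(1-\chi_I(t))\pi_{n-1}(t)+\chi_I(t)\rho_{I,t}$$
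if $t$ lies in an active lap $I$ of level $n$, and let $\pi_n(t)=\pi_{n-1}(t)$ otherwise. The slow path of a neutral coordinate is $\bar a_j(t)=\int a_j\,d\pi_{n_j}(t)$.

Rejected windows are rare, but they may account for much of the pilot's behavior, so we put back their average. For a lap $I$ of level $n$, define
$$\nu_I=\mathbb 1\{\text{parent active}\}\int\mathbb 1\{I\text{ is rejected with anchor }\tau\}\,\mathrm{Unif}[\tau,\tau+RT_n]\ \rho_I(d\tau).$$
For the root, the parent counts as active. Integration against its $\rho_I$ means taking anchor 0 and averaging over an independent pilot path. Put $\nu(t)=\sum_{I\ni t}\nu_I$.

**Step 3 (Reruns and Blending).** Each active slot $I$ uses a *rerun* of the pilot. The rerun agrees with the sampled path up to time $\tau_I$. It then continues with the pilot's conditional law given that past and given that test (i) holds. A star denotes a quantity of the rerun at pilot time $t+[\tau_I-t_I]$, as in $w^*(t)$. Let $\chi_*$ be the sum of $\chi_I$ over the active slots.

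Fix a smooth $\psi\ge0$ supported in $[0,2]$ with $\sum_{i\in\mathbb Z}\psi(t-i)=1$. For a family of measures $\nu(t)$, define
$$\mathcal S_\nu f(t)=\sum_{i\ge0}\psi(t/H-i)\int f\big(t+[\tau-iH]\big)\,\nu(iH)(d\tau).$$
This is a slowly varying mixture of shifts of $f$ by near-periods. Set
$$\hat w=w^\circ+(1-\chi_*)\,\mathcal S_{\pi_L}(w-w^\circ)+\chi_*(w^*-w^\circ),\qquad \hat z=(\hat c,\hat p,\hat v,\hat\xi)=\chi_*z^*+\mathcal S_\nu z .$$

**Step 4 (Rescaling).** Let $\hat y=\mathcal V(\partial)(\hat w-w^\circ)_F$, and define
$$y'_j=\hat y_j\ \ \text{(steerable)},\qquad y'_j=\delta'\hat p_j\ \ \text{(pinned)},\qquad y'_j=e^{\alpha_jt}(\bar a_j+d_j)\ \ \text{(neutral)}.$$
For a neutral $j$ of level $n$, the corrector $d_j$ has zero initial data and solves
$$(\partial+1/S_n)^nd_j=\delta'\Phi_j,\qquad \Phi_j=e^{-\alpha_jt}\hat v_j-\bar a_j^{(n)}/\delta',\qquad S_n=\sqrt{T_n'T_{n+1}'}. \tag{7}$$
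Put $w'_{F^c}=\delta'\hat c$ and $w'_F=w_F^\circ+\operatorname{Re}\mathcal V^{-1}(\partial)y'$. The target is
$$\tilde w=(1-\theta)w'+\theta w^\circ+\mathsf s .$$
The constant vector $\mathsf s$ enforces the budget. Let $\mathcal Z=\{w:P(0)w=0,\ w_{F^c}=0\}$.

- *Case 1: $\beta=0$.* Take $\mathsf s=0$.
- *Case 2: $\beta>0$ and $g$ vanishes on $\mathcal Z$.* Take $\mathsf s=\theta^{1/5}\delta'(w^s-w^\circ)$.
- *Case 3: $\beta>0$ and $g\cdot w^+=1$ for some $w^+\in\mathcal Z$.* Keep an integer counter. Take $\mathsf s=-\theta^2w^+$ if the counter is positive, and $\mathsf s=\theta^2w^+$ otherwise. After each cycle, move the counter up by one with probability $(1+\bar g/M^2)/2$, and down by one otherwise. Here $\bar g$ is the cycle's time average of $g\cdot\tilde w+\theta^{1/5}\delta'$.

**Step 5 (Driving the Reruns).** Divide real time into blocks of length $\theta$. A block is *coupled* if it lies in the plateau of an active slot. Outside coupled blocks, reruns are simulated with independent randomness.

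For a coupled block and an event type $e$, let $m\varrho_e$ be the rerun's intensity at the start of the block. At the end of the block, extend the rerun over it as follows.

1. Thin and supplement the observed type-$e$ events to obtain a Poisson process of rate $r\varrho_e$. When their intensity is $\iota$, keep an event with probability $\min(1,r\varrho_e/\iota)$, and add events at rate $(r\varrho_e-\iota)^+$. The resulting *reference* processes are independent given the past.
2. Couple each reference count monotonically with a Poisson count of mean $m\theta\varrho_e$, and scatter that many points uniformly over the block. Thin and supplement these points to the pilot's own intensities. This gives a *proposal* for the block, which has the pilot's unconditioned law.
3. Complete the proposal independently. Keep the block if test (i) holds. Otherwise resample the block from its conditional law given test (i).

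The last step is rejection sampling. Each rerun therefore has exactly the law required in Step 3, and the reruns are conditionally independent given the sampled path and the anchors. In particular, the law of $w'$ does not depend on $\mathsf s$.

The target is adapted, because its value on a block uses the rerun only up to the start of that block. RTP solves no optimization problem at size $r$. It only simulates, and takes expectations in, the pilot.

## 5 Proof of Theorem 2 (Conversion Theorem)

Write $\langle f\rangle=\mathcal T^{-1}\mathbb E\int_0^{\mathcal T}f\,dt$. Call a quantity *negligible* if it is
$$O\big(H^C\min(m,r)^{-1/(4L(L+1))}\big).$$
The numbers $\delta$, $\delta'$, $(T_{n+1}/T_n)^{1/2}$ and $(T'_{n+1}/T'_n)^{1/2}$ are negligible. We choose $c_1$ so that each of the finitely many negligible bounds below is at most $1/H$. Lemma 2 then gives the claimed bound on $m_0(\theta)$.

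### 5.1 Preliminaries

Let $\bar w=\mathbb Ew$. Then $P(0)\bar w=b$ and $g\cdot\bar w\le\delta^2$. By (3),
$$\ell_{F^c}\cdot\mathbb Ec=\hat\kappa+\beta\, g\cdot\bar w/\delta\le\hat\kappa+\beta\delta. \tag{8}$$
Thus $\mathbb E|c|\le C$. If $\beta>0$, then also $|g\cdot\bar w|\le C\delta$.

**Lemma 3 (Moments).** *If $c_0$ is large enough, then $\mathbb E\Gamma\le M$ and $\mathbb E|\xi|^2\le C/\theta$. Moreover, $\mathbb E|a_j^{(i)}|\le MT_n^{-i}$ for neutral $j$ of level $n$ and $i\le n$.*

*Proof.* Each derivative of the smoothing kernel costs a factor $C/\theta$. The costly coordinates are smoothings of nonnegative processes, and $\delta\mathcal M$ has mean quadratic variation $O(1)$ per unit time. Hence $\mathbb E|\xi|^2\le C/\theta$, and any fixed number of derivatives of $c$, $\xi$ and $v$ have mean at most $\theta^{-C}$.

Suppose $f$ is stationary and integrable, $(\partial-\alpha)f=f_1$ and $\operatorname{Re}\alpha\ne0$. Integrating over $[0,1]$ gives $|1-|e^\alpha||\,\mathbb E|f|\le C\mathbb E|f_1|$. Iterating this bounds $p$ and its derivatives.

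Let $Y_0$ count the jobs present at some time in $[-1,1]$. It is Poisson with mean $O(m)$, and
$$|w|_q+|y|_q\le\theta^{-C}(1+Y_0/m)\quad\text{on }[0,1].$$
So the supremum of the last term in (6) has mean at most $\theta^{-C}$, once $M$ exceeds the mean of this bound.

For neutral $j$, use (5) and the interpolation inequality
$$T^i\int_0^T|a^{(i)}|\le C\int_0^T\big(|a|+T^n|a^{(n)}|\big),\qquad i\le n,$$
with $T=T_n=\delta^{-1/n}$. Higher derivatives are bounded directly from (5). Finally, $\sup_{[0,1]}|f|\le\int_0^1(|f|+|\dot f|)$ handles the remaining suprema in (6). ∎

We will use four further facts.

**(P1) Pathwise bounds.** Put $\Gamma^+(\tau)=\sum_{0\le i\le3H}\Gamma(\tau+i)$. For each $\tau$, the operator $\mathcal S$ reads the pilot only on $[\tau,\tau+3H]$.

Let $I$ be an active lap of level $n\le L$. The measures $\rho_{I,t}$, and $\nu_J$ for its children $J$, have densities at most $C/(\eta T_n)$ and lie well inside its window. By test (i), the integral of $\Gamma^+$ against each of them is at most $H^C$. Lemma 3 gives the same bound for the root's measure $\nu_I$. Reruns also pass test (i).

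Since $|w|_q+|y|_q\le M+\delta\Gamma$, we obtain, for each fixed $i$,
$$|\hat z|_q\le H^C,\qquad|\hat w|_q\le CM,\qquad\Big|\partial_t^i\int a_j\,d\pi_n(t)\Big|\le CM(\eta T_n')^{-i}. \tag{9}$$
The last bound follows by induction on $n$ from the product rule. In particular, $|\Phi_j|_q\le H^C$.

**(P2) Rejections are rare.** Test (i) fails with probability at most $M/\Lambda=M^{-4}$.

For test (ii), let $I'$ have level $n$. The window of $I$ and the support of $\rho_{I',t_I}$ lie in a common interval of length $3\eta T_n$ that is independent of the path. The integral of $|\dot a_j|$ over this interval has mean at most $3\eta M$. So test (ii) fails with probability $O(M\sqrt\eta)=O(M^{-7})$.

The children of a lap cover all but a fraction $O(1/R)$ of it. Hence the expected fraction of time outside coupled blocks is $O(M^{-4})$.

**(P3) Law of a rerun.** Fix a slot's anchor $\tau$, and let $\mathcal G_\tau$ be the event that test (i) holds. Imagine that a rerun is drawn whenever $\mathcal G_\tau$ occurs, even if the slot is inactive. Its law, restricted to $\mathcal G_\tau$, is the pilot's law restricted to $\mathcal G_\tau$. Thus, for $f\ge0$,
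$$\mathbb E[\mathbb 1\{\text{active}\}f(\text{rerun})]\le\mathbb Ef(\text{pilot}).$$

**(P4) Weights independent of the path.** If a complex measure $\rho$ is independent of the pilot path, then $\mathbb E\int|z|_q\,d|\rho|\le M\,\mathbb E\|\rho\|$. This applies to $\nu_I$ after its indicators are dropped.

### 5.2 Steps and Lemmas Needed for the Proof

For a target $\tilde w$, define
$$\zeta=\sqrt r\,\big(P(\partial)\tilde w-b\big),\qquad\Psi(t)=\delta'\mathcal M'(t)-\int_0^t\zeta,\qquad\mathcal E=\frac1{\mathcal T}\sum_{i\ge0}\mathbb E\operatorname*{osc}_{[i,i+1]\cap[0,\mathcal T]}\Psi .$$
So $\mathcal E$ measures the mismatch between the real noise and the noise that the target requires. Put $\mathcal D=\langle|X'/r-\tilde x|\rangle$. Let $X^{\rm cyc}(t)$ count, by real configuration, the servers that hold jobs from this cycle.

The first lemma says that a small mismatch suffices for accurate tracking. It is proved in Appendix A.

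**Lemma 4 (Tracking).** *For any target with $|\tilde w|\le M_1$, where $M_1\ge1$, each of*
$$\mathcal D,\qquad\Big|\frac1{r\mathcal T}\,\mathbb E\int_0^\infty X^{\rm cyc}dt-\langle\tilde x\rangle\Big|,\qquad|P(0)\langle\tilde w\rangle-b|$$
*is at most $C\delta'(\mathcal E+\delta'+M_1\sqrt r/\mathcal T)$.*

The second lemma says that the rescaled path has the right means and almost the right dynamics.

**Lemma 5 (Rescaled Path).**

*(a) Pathwise, $\hat w\ge0$, $w'_{F^c}\ge0$ and $|w'-\hat w|\le C/M$.*

*(b) $\langle w'\rangle=\bar w+O(1/M)$ and $\langle w'_{F^c}\rangle=\delta'(\mathbb Ec+O(1/M))$.*

*(c) $P(\partial)w'=b+\delta'(\chi_*\xi^*+f)$, where $\langle|f|\rangle\le C/M$.*

The third lemma says that the reruns reproduce the real noise.

**Lemma 6 (Coupling).** *Under RTP, for each admissible value of $\mathsf s$, we have $\mathcal E\le C(\theta^{1/4}+\sqrt{\mathcal D})$.*

### 5.3 Proof of Theorem 2 Based on Lemmas 4–6

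By Lemma 5(a), the costly coordinates of $\tilde w$ are nonnegative. Each free coordinate is at least $\theta w_j^\circ-C/M-C\theta^2>0$. So $\tilde w$ is a target, and $|\tilde w|\le CM$ by (9).

Lemmas 4 and 6 give $\mathcal E\le C\theta^{1/4}+C\sqrt{\delta'(\mathcal E+1)}$. Since $\mathcal E$ is finite, $\mathcal E\le C\theta^{1/4}$. All the errors in Lemma 4 are therefore $O(\theta^{1/4}\delta')$.

*Steady state.* In Case 3, we have $|\bar g|\le M^2/2$. Lemma 5(b) and (8) give $\mathbb E\bar g=\pm\theta^2+O(\theta^3)$, with the sign used in $\mathsf s$. The counter is thus a birth–death chain with drift toward the origin. It is positive recurrent, so its stationary mean increment is zero, and so is the stationary mean of $\bar g$. In the other cases, keep the counter at zero.

At the ends of cycles, the counter and the numbers of real jobs in each phase form a Markov chain. Its marginals are tight, and it can reach the state with counter zero and no jobs from anywhere. The system regenerates at that state in finite mean time, so it has a unique steady state.

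Let $\bar w'$ be $\langle\tilde w\rangle$, averaged over the stationary sign in Case 3. Summing the contributions of the cycles gives
$$N/r=\mathbf 1\cdot\bar w'+O(\theta^{1/4}\delta'),\qquad G/r=g\cdot\bar w'+O(\theta^{1/4}\delta'),\qquad P(0)\bar w'=b+O(\theta^{1/4}\delta').$$
Lemma 5(b), (3) and (8) then give
$$N/r=\bar n+\hat\kappa\delta'+\beta\big((\delta'/\delta)\,g\cdot\bar w-g\cdot\bar w'\big)+O(\theta^{1/5}\delta'). \tag{10}$$

*Case 1.* Here $\beta=0$, so (10) is the required bound on $N$. Also
$$g\cdot\bar w'\le\theta\, g\cdot w^\circ+\delta^2+C/M,$$
and $g\cdot w^\circ<0$. Hence $G<0$.

*Case 2.* Since $g$ vanishes on $\mathcal Z$, we have $|g\cdot w|\le C(|P(0)w|+|w_{F^c}|)$ for every $w$. Apply this to $\bar w'-\mathsf s-w^\circ-(\delta'/\delta)(\bar w-w^\circ)$, and use $g\cdot w^\circ=0$. The result is
$$g\cdot\bar w'=(\delta'/\delta)\,g\cdot\bar w+\theta^{1/5}\delta'\,g\cdot w^s+O(\theta^{1/4}\delta').$$
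Because $g\cdot\bar w\le\delta^2$ and $g\cdot w^s<0$, this gives $G<0$. Substituting it in (10) bounds $N$.

*Case 3.* The counter forces $g\cdot\bar w'=-\theta^{1/5}\delta'$, so $G<0$. Since $g\cdot\bar w\le\delta^2$, equation (10) again bounds $N$. ∎

### 5.4 Proof of Lemma 5

**Part (a).** The path $\hat w$ is a convex combination of $w^\circ$ and shifted pilot paths, so $\hat w\ge0$. Similarly $\hat c\ge0$. By (P1), the costly coordinates of both $\hat w$ and $w'$ are negligible. It therefore suffices to prove $|y'-\hat y|_{q_0}\le C/M$.

The derivatives of the blending weights are $O(1/H)$. So, up to $O(M/H)$ in this norm, $\hat y$ is the same blend of shifted copies of $y$. The steerable coordinates of $y'$ and $\hat y$ agree by definition. The pinned coordinates of $y'$ and of that blend are negligible.

Let $j$ be neutral of level $n$. By (7),
$$|d_j|_q\le\delta'S_n^nH^C=H^C(S_n/T_n')^n,$$
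which is negligible.

A copy of $y_j$ shifted by a near-period $\omega$ equals $e^{\alpha_jt}e^{\alpha_j\omega}a_j(t+\omega)$. By (P1), the derivatives of $a_j$ are negligible after blending, and so are those of $\bar a_j$. At a total error $O(M\eta)$, we may therefore replace $e^{\alpha_j\omega}a_j(t+\omega)$ by $a_j(\tau)$ in $\mathcal S_{\pi_L}$. We may likewise replace it by $a_j(\tau_I)$ in the rerun of a slot $I$, because the rerun and the sampled path agree at $\tau_I$.

Now $\pi_L(t)$ is a convex combination of $\pi_n(t)$ and probability measures on the windows of active laps of level greater than $n$ that contain $t$. By test (ii), $a_j$ is within $2\sqrt\eta$ of $\bar a_j(t)$ on these windows, and also at the anchor of an active slot containing $t$. Hence
$$|\hat y_j-e^{\alpha_jt}\bar a_j|_{q_0}=O(M\eta+\sqrt\eta),$$
which proves (a).

**An averaging identity.** Fix $\alpha$ equal to 0 or to a neutral $\alpha_j$. Put $Z(\tau)=e^{-\alpha\tau}z(\tau)$, and let $\bar Z_n(\tau)$ be its average over $[\tau,\tau+RT_n]$. Write $\mathsf X\approx\mathsf Y$ when $\mathbb E|\mathsf X-\mathsf Y|\le C/M$.

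Let $I$ be a lap of level $n$. Let $f_{I,i}$ be the contribution of $\nu_I$ to the $i$-th term of $\mathcal S_\nu z$, where $iH\in I$. We first claim that
$$H^{-1}\int e^{-\alpha t}f_{I,i}(t)\,dt\ \approx\ \int Z\,d\nu_I. \tag{11}$$
Indeed, for each uniform measure appearing in $\nu_I$, the left side integrates $Z$ against a perturbation of that measure. The phase $e^{\alpha\omega}$ changes the measure by at most $\eta$ in total variation. The delay $[\tau-iH]-(\tau-iH)\le W$ changes it by $O(W/H)$. Convolution with $\psi(\cdot/H)/H$ changes it by $O(1/R)$. All three are $O(\eta)$, so (P4) gives (11).

Let $\hat z_I$ be the part of $\hat z$ contributed by $I$ and its descendants. Let $\mathbb E_I$ denote expectation given the sampled path and the anchors of the proper ancestors of $I$. For the root, $\mathbb E_I=\mathbb E$. We claim that
$$\mathbb E_I\Big[|I|^{-1}\int e^{-\alpha t}\hat z_I\,dt\Big]\ \approx\ \mathbb 1\{\text{parent active}\}\int\bar Z_n\,d\rho_I. \tag{12}$$
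For a lap other than the root, $\bar Z_n$ may be replaced here by $Z$. This follows from (P4), since $RT_n/(\eta T_{n-1})$ is negligible.

By (11), the terms $f_{I,i}$ supply the part of the right side of (12) that comes from rejected anchors. We show by downward induction on $n$ that the remaining terms supply the accepted part.

*Base case: $I$ is a slot.* By (P3), the rerun contributes its own value of $\bar Z_n(\tau_I)$, up to a mean error $O(M\eta)$ from the phase and the cutoff. Let $\mathcal F_\tau$ be the pilot's past, and put
$$\Xi(\tau)=\mathbb 1_{\mathcal G_\tau}\big(\mathbb E[\bar Z_n(\tau)\mid\mathcal F_\tau,\mathcal G_\tau]-\bar Z_n(\tau)\big).$$
We must show that the integral of $\Xi$ over accepted anchors, against $\rho_I$, is $\approx0$.

We have $|\Xi|\le4\Lambda$. By (P2), ignoring test (ii) costs $O(\Lambda M^{-7})=O(M^{-2})$. Moreover, $\mathbb E[\Xi(\tau)\mid\mathcal F_\tau]=0$, and $\Xi(\tau)$ is $\mathcal F_{\tau+3RH}$-measurable. Hence
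$$\mathbb E\Big|\int\Xi\,d\rho_I\Big|^2\le\frac{C\Lambda^2RH}{\eta T_L},$$
and the square root of this bound is negligible.

*Inductive step: $n\le L$.* Condition also on $\tau_I$, and apply (12) to the children $J$. Their total contribution is $\mathbb 1\{I\text{ active}\}$ times the integral of $Z$ against $\sum_J(|J|/|I|)\rho_J$. This measure is within $O(1/R)$ of $\mathrm{Unif}[\tau_I,\tau_I+RT_n]$ in total variation. By (P4), the contribution is $\approx\mathbb 1\{I\text{ active}\}\bar Z_n(\tau_I)$. Averaging over $\tau_I$ proves (12).

**Part (b).** Apply (12) to the root with $\alpha=0$. This gives $\langle\hat c\rangle=\mathbb Ec+O(1/M)$, which is the second assertion.

On the plateau of an active slot, $\hat w=w^*$. By (P2), (P3) and $|w|\le M+\delta\Gamma$, at each time in the plateau of a slot we have
$$\mathbb E[\mathbb 1\{\text{active}\}w^*]=\bar w+O(M^{-3}).$$
The remaining times contribute $O(M\cdot M^{-4})$ by (9). Thus $\langle\hat w\rangle=\bar w+O(M^{-3})$, and part (a) finishes the proof of (b).

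**Part (c).** The relations (4) are linear and invariant under shifts. So $\hat z$ satisfies them up to terms that contain a derivative of a blending weight. By (P3) and (P4), these terms and their first $q_0$ derivatives have mean $O(M/H)$.

Also $\hat\xi=\chi_*\xi^*+\mathcal S_\nu\xi$. By Cauchy–Schwarz and (P2),
$$\langle|\mathcal S_\nu\xi|\rangle\le CM^{-2}\theta^{-1/2}\le C/M.$$
Since
$$P(\partial)w'-b=\operatorname{Re}\,\mathcal U(\partial)\Delta(\partial)y'+\delta'P_{F^c}(\partial)\hat c,$$
only the neutral rows of $\Delta(\partial)y'-\delta'\hat v$ remain to be bounded.

Fix a neutral $j$ of level $n$, and write $\alpha=\alpha_j$ and $S=S_n$. Let $K$ be the causal kernel with Laplace transform $1-(s/(s+1))^n$. It is integrable and has bounded variation. Put $K_S=K(\cdot/S)/S$. By (7),
$$(\partial-\alpha)^ny_j'=\delta'\big(\hat v_j-e^{\alpha t}K_S*\Phi_j\big).$$
The derivatives of $K_S*\Phi_j$ are $O(H^C/S)$, which is negligible. It remains to prove
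$$\langle|K_S*\Phi_j|\rangle\le C/M. \tag{13}$$

The function $e^{-\alpha t}\hat v_j$ is a sum of *pieces*. They come from the terms $f_{I,i}$ with $I$ of level at most $n$, and from the terms $\hat z_J$ with $J$ of level $n+1$. Each piece is bounded by $H^C$ and is supported on an interval of length at most $2RT'_{n+1}$. The pieces have bounded overlap.

Because $K$ has bounded variation, we may replace each piece by a point mass with the same integral. This changes the convolution by $O(H^CT'_{n+1}/S)$, which is negligible. Below, $Z$ denotes its $v_j$-coordinate, which equals $T_n^na_j^{(n)}$ by (5).

*Pieces of level $n'\le n$.* Integrating $a_j^{(n)}$ and using Lemma 3 gives
$$\mathbb E|\bar Z_{n'}|\le\frac{2T_n^n\,\mathbb E|a_j^{(n-1)}|}{RT_{n'}}\le\frac{2M}R .$$
By (11), these pieces contribute $O(1/M)$ to (13).

*Pieces of level $n+1$.* Given the path and the anchors of levels at most $n$, these pieces are independent. Replacing their integrals by their conditional means changes the convolution by $O(H^C(T'_{n+1}/S)^{1/2})$ in $L^2$, which is negligible.

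By (12), the conditional mean of the integral of piece $J$, divided by $|J|$, is $\approx\mathbb 1\{\text{parent active}\}\int Z\,d\rho_J$. On the plateau of an active parent $I$, we have $\bar a_j(t)=\int a_j\,d\rho_{I,t}$. Therefore
$$\bar a_j^{(n)}(t_J)/\delta'=T_n^n\int a_j^{(n)}\,d\rho_J=\int Z\,d\rho_J .$$
By (9), $\bar a_j^{(n)}/\delta'$ varies negligibly over $J$. So these pieces cancel the second term of $\Phi_j$ on the children of active level-$n$ laps, up to a mean error $O(1/M)$.

*Remaining times.* The rest of each active level-$n$ lap is a fraction $O(1/R)$ of it. There $|\bar a_j^{(n)}|/\delta'\le CM\eta^{-n}$, which contributes $O(M\eta)$. Outside active level-$n$ laps, $\pi_n=\pi_{n-1}$, so $\bar a_j^{(n)}/\delta'$ is negligible by (9).

This proves (13), and hence (c). ∎

### 5.5 Proof of Lemma 6

We use the following theorem of Rio [16]. If independent centered real variables $\xi_i$ have total variance $s^2$, then
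$$W_2^2\Big(\sum_i\xi_i,\ \mathcal N(0,s^2)\Big)\le Cs^{-2}\sum_i\mathbb E\xi_i^4 .$$
Splitting a Poisson variable into summands of mean about one shows that its $W_2$ distance to the normal law with the same mean and variance is $O(1)$. For means below one this is trivial.

We decompose $\Psi$ and bound the contribution of each part to $\mathcal E$. By the inequalities of Doob and Jensen, a martingale with mean quadratic variation $V\mathcal T$ over the cycle contributes $O(\sqrt V)$. Let $\mathbb 1_c$ indicate the coupled blocks. These are known at time 0.

*The drift.* Since $P(0)\mathsf s=0$, Lemma 5(c) gives $\zeta=(1-\theta)(\chi_*\xi^*+f)$. By (P3),
$$\langle|\zeta-\mathbb 1_c\xi^*|\rangle\le C/M+C(\theta+1/R)\theta^{-1/2}\le C\sqrt\theta .$$

*Uncoupled blocks.* The martingale $\delta'\int(1-\mathbb 1_c)\,d\mathcal M'$ has
$$V\le C\langle(1-\mathbb 1_c)(1+|X'|/r)\rangle\le C(M^{-3}+\mathcal D).$$

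*Coupled blocks.* Let $\mathcal P'$ and $\mathcal P$ be the noises formed from the reference processes in items 1 and 2 of Step 5. Let $\mathcal M^\flat$ be the noise of the proposal, and $\mathcal M^*$ that of the rerun. We pass from $\delta'\mathcal M'$ to $\int\xi^*$ in five steps.

1. The process $\delta'\int\mathbb 1_c\,d(\mathcal M'-\mathcal P')$ is a martingale. Its variance rate is at most $C|X'/r-X^*(t_0)/m|$, where $t_0$ is the start of the current block. By Lemma 5(a), $|\tilde x-x^*|\le C\theta(1+|x^*|)$ on coupled blocks. The stationary pilot makes $O(m)$ jumps per unit time on average, so (P3) gives $\mathbb E[\mathbb 1_c|x^*(t)-X^*(t_0)/m|]\le C\theta$. Hence $V\le C(\mathcal D+\theta)$.

2. The block increments of $\delta'\mathcal P'-\delta\mathcal P$ are martingale differences. For each event type, the two scaled and centered counts are within $C\delta'$ and $C\delta$ of $\mathcal N(0,\theta\varrho_e)$ in $W_2$. The monotone coupling is optimal for $W_2$, so $V\le C(\delta^2+\delta'^2)/\theta\le\theta$.

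3. The block increments of $\delta(\mathcal P-\mathcal M^\flat)$ are martingale differences. The jump-rate bound in item 1 gives each of them variance $O(\theta^2)$. So $V\le C\theta$.

4. The block increments of $\mathcal M^\flat$ and $\mathcal M^*$ differ only if the block is resampled. Let $\mathcal G$ be the event that test (i) holds, and let $Q$ be its conditional probability at the start of the block. By (P3), the probability that the slot is active and the block is resampled is at most
$$\mathbb E[\mathbb 1_{\mathcal G}(1-Q)]=\mathbb E[Q(1-Q)]\le\mathbb P(\mathcal G^c)\le M^{-4}.$$
By Cauchy–Schwarz, the scaled difference has mean at most $CM^{-2}\sqrt\theta$ per block. This contributes $O(M^{-2}\theta^{-1/2})$ to $\mathcal E$.

5. It remains to account for times between block boundaries, and for the difference between $\int\xi^*$ and the increments of $\delta\mathcal M^*$. On a unit interval, these errors are at most a constant times the largest oscillation of $\delta'\mathcal P'$ or $\delta\mathcal M^*$ over one of $O(1/\theta)$ blocks. Each oscillation has fourth moment $O(\theta^2)$, by (P3) and the Burkholder–Davis–Gundy inequality. The largest one therefore has mean $O(\theta^{1/4})$.

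Adding these bounds proves the lemma. ∎

## 6 Conclusion

Under strict feasibility of the budget, the packing problem with time-varying item sizes has a well-defined second-order constant. It can be approached, with no budget violation, by planning on a pilot whose size need not be comparable to that of the real system. This answers the two optimality questions raised in [1].

Several problems remain open. We characterize $\kappa$ only as a limit of pilot values. We do not show that $\gamma$ can be chosen independently of the instance, or that a polynomial rate holds for non-Diophantine transition rates. It would also be valuable to attain $\kappa$ with a policy as simple as JRS.

## References

[1] Y. Hong, Q. Xie and W. Wang. Near-optimal stochastic bin-packing in large service systems with time-varying item sizes. arXiv:2209.04123.

[2] A. L. Stolyar. An infinite server system with general packing constraints. *Oper. Res.* 61, 2013.

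[3] A. L. Stolyar and Y. Zhong. A large-scale service system with packing constraints: Minimizing the number of occupied servers. *ACM SIGMETRICS*, 2013.

[4] A. L. Stolyar and Y. Zhong. A service system with packing constraints: Greedy randomized algorithm achieving sublinear in scale optimality gap. *Stoch. Syst.* 11, 2021.

[5] R. Atar, A. Mandelbaum and M. I. Reiman. Scheduling a multi class queue with many exponential servers: Asymptotic optimality in heavy traffic. *Ann. Appl. Probab.* 14, 2004.

[6] B. Ata and I. Gurvich. On optimality gaps in the Halfin–Whitt regime. *Ann. Appl. Probab.* 22, 2012.

[7] A. Budhiraja and A. P. Ghosh. Controlled stochastic networks in heavy traffic: Convergence of value functions. *Ann. Appl. Probab.* 22, 2012.

[8] C. Yan, W. Wang and L. Ying. Achieving $\tilde O(1/N)$ optimality gap in restless bandits through Gaussian approximation. arXiv:2410.15003.

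[9] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang. Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

[10] C. Maglaras. Discrete-review policies for scheduling stochastic networks: Trajectory tracking and fluid-scale asymptotic optimality. *Ann. Appl. Probab.* 10, 2000.

[11] V. Gaitsgory and S. Rossomakhine. Averaging and linear programming in some singularly perturbed problems of optimal control. arXiv:1309.3734.

[12] W. Verhelst and M. Roelands. An overlap-add technique based on waveform similarity (WSOLA) for high quality time-scale modification of speech. *ICASSP*, 1993.

[13] M. J. Neely. *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[14] A. J. Goldman and A. W. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, Princeton, 1956.

[15] F. R. Gantmacher. *The Theory of Matrices*, Vol. 2. Chelsea, 1959.

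[16] E. Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. Inst. H. Poincaré Probab. Statist.* 45, 802–817, 2009.

## Appendix A: Proof of Lemma 4 (Tracking)

We begin with a deterministic estimate. Let $A$ be Hurwitz with nonnegative off-diagonal entries. Let $x,\bar x\ge0$, and suppose that $e=x-\bar x$ satisfies
$$de=Ae\,dt+d\Upsilon+d\mathcal R .$$
Here each $\mathcal R_k$ is a nondecreasing step function, starting at 0, that jumps only at times when $x_k\le C$. We claim that
$$\int_0^{\mathcal T}|e|\,dt+|\mathcal R(\mathcal T)|\le C\Big(|e(0)|+\mathcal T+\sum_i\operatorname*{osc}_{[i,i+1]\cap[0,\mathcal T]}\Upsilon\Big). \tag{14}$$

Write $e=e^0+e^1$, where $e^1(t)=\int_0^te^{A(t-s)}d\mathcal R(s)\ge0$. Integrating by parts on unit intervals bounds $\sum_i\sup_{[i,i+1]}|e^0|$ by the right side of (14).

When $\mathcal R_k$ jumps, $e^1_k=x_k-\bar x_k-e^0_k\le C+|e^0|$. Put $\mathsf a=-A^{-1}\mathbf 1>0$. Between jumps, $\max_ke_k^1/\mathsf a_k$ decays at least at a constant rate $c_2>0$. Hence
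$$|e^1(t)|\le C\sup_{s\le t}e^{-c_2(t-s)}\big(1+|e^0(s)|\big).$$
Summing over unit intervals and using $\mathcal R(\mathcal T)=e^1(\mathcal T)-\int_0^{\mathcal T}Ae^1$ proves (14).

Put $\mathcal B=\sqrt r\,\mathcal E+1+rM_1/\mathcal T$.

*Managed servers.* Apply (14) to $X'-r\tilde x$, with $\mathcal R$ counting the created servers. Here $\Upsilon=\sqrt r\,\Psi^x+O(1)$, where the last term comes from rounding. We obtain
$$r\mathcal D+\mathbb E|\mathcal R(\mathcal T)|/\mathcal T\le C\mathcal B.$$

*Virtual and backup jobs.* Let $V$ count the virtual jobs by phase. Its drift matrix is the transposed phase generator, which is Hurwitz with nonnegative off-diagonal entries. Its input has three parts:

- scheduled placements minus real arrivals, which equals $-\sqrt r\,\Psi^a+O(1)$;
- the jobs on created servers;
- a martingale with variance rate $O(|V|)$.

The count of backup jobs in phase $i$ plays the role of $\mathcal R_i$, since it increases only when $V_i=0$. By (14), both $\langle|V|\rangle$ and the mean rate of backup jobs are at most $C(\mathcal B+\langle|V|\rangle^{1/2})$. They are finite, so both are at most $C\mathcal B$.

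*Real servers.* During the cycle, $|X^{\rm cyc}-X'|$ is at most $2|V|$ plus the number of backup jobs present. The jobs remaining at time $\mathcal T$ have total expected residual service time $O(r)$. This proves the second bound of the lemma.

Finally,
$$P(0)\langle\tilde w\rangle-b=\delta'\langle\zeta\rangle+O(M_1/\mathcal T),\qquad|\langle\zeta\rangle|=|\mathbb E\Psi(\mathcal T)|/\mathcal T\le\mathcal E,$$
which proves the third bound. ∎

## Appendix B: The Remaining Proofs

### B.1 Proof of Lemma 1

At size $r$, follow the constant target $w^\circ+c_3\delta'(w^s-w^\circ)$ in cycles of length $\sqrt r$. Then $\zeta=0$ and $\mathcal E\le C(1+\mathcal D)^{1/2}$. By Lemma 4, the tracking errors are $O(\delta')$, uniformly for $c_3\delta'\le1$. For a large constant $c_3$, this gives $G\le0$ and $N\le\bar nr+C\sqrt r$. This proves the first assertion.

At size $m$, consider the loss system that rejects an arrival when the number of jobs has reached twice its infinite-server mean, rounded up. It has $O(m^{|\mathcal K|-1})$ states and a bounded number of actions per state. Its empty state is reachable under every policy. By Erlang's loss formula, the rejected jobs would contribute only $e^{-\Omega(m)}$ to the mean number of jobs present.

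Any feasible policy can be imitated in the loss system by simulating the rejected jobs. This changes $N$ and $G$ by $e^{-\Omega(m)}$. So the LP over state–action frequencies that minimizes $N$ subject to $G\le1/2$ has value at most $N^*(m)+e^{-\Omega(m)}$. Use its optimal stationary policy, and give each rejected job a private server. This is the required pilot. ∎

### B.2 Proof of Lemma 2

If all neutral $\alpha_j$ are zero, take $W=1$. Otherwise let $\vartheta_1,\dots,\vartheta_l$ be a $\mathbb Z$-basis of the group they generate.

Take a smooth bump $\phi\ge0$ on the $l$-torus, with mean one, supported within a small multiple of $\eta$ of the identity. By Fourier expansion, the average of $\phi(e^{t\vartheta_1},\dots,e^{t\vartheta_l})$ over any interval of length $W$ differs from 1 by at most
$$\sum_{\mathbf n\ne0}|\hat\phi(\mathbf n)|\min\Big(1,\frac2{W|\mathbf n\cdot\vartheta|}\Big).$$
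This tends to zero as $W\to\infty$. When it is below 1, the interval contains a near-period. If
$$|\mathbf n\cdot\vartheta|\ge(2|\mathbf n|)^{-C}\quad\text{for all }\mathbf n\ne0, \tag{15}$$
then the sum is at most $\eta^{-C}/W$, which gives the polynomial bound.

*Diophantine rates.* Each neutral $\alpha_j$ is a root of a nonzero minor of $P_F(s)$, whose coefficients lie in $\mathbb Z[\mu]$. So, after multiplication by one fixed nonzero element of $\mathbb Z[\mu]$, each $\vartheta_i$ is a root of a monic polynomial over $\mathbb Z[\mu]$.

Multiply the factors $s-\mathbf n\cdot\vartheta'$ over all choices $\vartheta'$ of roots of these polynomials. The product is monic of fixed degree, and the scaled $\mathbf n\cdot\vartheta$ is one of its nonzero roots. Its coefficients are integer polynomials in $\mu$ of bounded degree, with coefficients at most $(2|\mathbf n|)^C$. By the Diophantine property, its lowest nonzero coefficient has modulus at least $(2|\mathbf n|)^{-C}$. Cauchy's root bound now gives (15).

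Algebraic vectors are Diophantine by Liouville's inequality. For a nonzero integer polynomial $f$ of degree at most $d$, the set $\{|f|<t\}$ has measure $O(t^{1/d})$ in any fixed box, uniformly in $f$. The Borel–Cantelli lemma then shows that almost every vector is Diophantine. The same argument applies when a prescribed set of rates is zero.

*Jobs that never change phase.* Keep $x^\circ$, and refill every departure at once by taking $u_{k-\mathbf e_i,i}=k_i\mu_{i\perp}x_k^\circ$. This is also an optimal solution of (2). Hence these placements are free whenever $x_k^\circ>0$ and $k_i>0$.

Write a left null vector of $P_F(s)$ as $(\phi,\mathsf p)$, with $\phi_0=0$, and put $\mathsf c_k=\phi_k-\mathsf p\cdot k$. The placement columns say that $\mathsf c$ is constant along free placements. The free configuration columns then say
$$\sum_ik_i(s+\mu_{i\perp})\mathsf p_i+s\,\mathsf c_k=0 .$$
If $s\notin\{0\}\cup\{-\mu_{i\perp}:i\in\mathcal I\}$, rescaling $\mathsf p$ and $\mathsf c$ removes $s$ from these equations. So the rank of $P_F(s)$ can drop only at those real points. Every neutral $\alpha_j$ is therefore zero. ∎

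### B.3 Proof of Proposition 1

Let $Y$ be the number of jobs, which is Poisson with mean $r$. Here $\bar n=1/10$. The unused capacity
$$E=10\sum_kX_k-Y$$
satisfies $E\ge9X_1$ and $N=r/10+\mathbb EE/10$.

Servers become empty at rate $X_1$. Over a unit of time, $E(1)$ is at least $Y(0)-Y(1)$ minus ten times the number of servers that became empty. Hence every policy satisfies
$$\mathbb E\big(Y(0)-Y(1)\big)^+\le\mathbb EE+10\,\mathbb EX_1\le\tfrac{19}9\,\mathbb EE .$$
The left side is $\Theta(\sqrt r)$, so $\kappa>0$.

JRS with its optimal subroutine has $r/10+O(1)$ normal servers, and it places every overflow job alone. So $X_1\ge(Y-r-O(1))^+$, and under JRS
$$N\ge r/10+\big(0.9/\sqrt{2\pi}-o(1)\big)\sqrt r\ge r/10+0.358\sqrt r$$
for large $r$.

Now run $\lceil(r+2\sqrt r)/10\rceil$ servers as a loss system, and place overflow jobs alone. By Erlang's formula and the normal approximation to the Poisson law, the mean number of overflow jobs is at most $0.056\sqrt r$ for large $r$. Thus $N^*(r)\le r/10+0.257\sqrt r$ for large $r$, and the gap of JRS is at least $0.1\sqrt r$. ∎
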